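# A Computational Theory of Alignment with Biased AI Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference labels from an LLM judge are plentiful but biased, while human labels are reliable but scarce. Existing debiasing theory values the judge as a means of variance reduction. Without the Bradley–Terry model, it also leaves the optimization error uncontrolled. We show that, for efficient learners, the accuracy of the judge enters the *exponent* of the human sample size.

Consider arbitrary human preferences, log-linear policies with $d$ Gaussian features, a KL weight $\beta$, and a judge with bias at most $\nu$. We identify thresholds $\lambda_k\sim k/2$ with the following property. If $\lambda_{k-1}<\nu/\beta<\lambda_k$ and $k\ge2$, a polynomial-time algorithm attains vanishing regret from $d^{k/2+o(1)}$ human labels. Statistical-query and low-degree lower bounds match this exponent. The requirement is therefore about $d^{\max\{1,\nu/\beta\}}$ human labels, against at least about $d^{1/(4\beta)}$ without a judge. For arbitrary feature distributions, a second algorithm attains the exponent $O(1+\nu/\beta^2)$ whenever $\nu\le\beta/52$.

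*Keywords:* Preference learning; LLM-as-a-Judge; Computational–statistical gaps; Agnostic learning; Statistical queries.

## 1 Introduction

Language models are aligned by maximizing a preference objective under a KL penalty toward a reference policy. Direct Preference Optimization (Rafailov et al., 2023) does so under a Bradley–Terry (BT) reward model. Identity Preference Optimization (IPO; Azar et al., 2024) maximizes the win rate against the reference policy and needs no preference model. In both cases human comparisons are expensive, and many are now replaced by labels from an AI judge.

Xia et al. (2026) correct the judge with a small human sample, in the manner of prediction-powered inference (Angelopoulos et al., 2023). Under a correctly specified BT model, their sharpest human-sample term is $\sqrt{v\nu/n}$. Here $n$ is the number of human labels, $v$ measures the policy class, and $\nu$ bounds the disagreement between judge and humans. The judge thus saves a factor $\nu$ in labels. Their model-free method, Debiased IPO (DIPO), has a regret bound containing $\sqrt{v/n}$ and a *computational gap*, which they do not bound.

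That gap matters even for a linear head on a frozen representation, because the objective is not concave. Later work treats different questions. Du et al. (2026) obtain locally minimax designs for reward learning with biased judges. Hong et al. (2026) study misspecified KL-regularized learning in terms of a misspecification level.

Our tools come from learning under Gaussian inputs. Duality with $L^1$ polynomial approximation gives lower bounds for agnostic learning (Dachman-Soled et al., 2015; Diakonikolas et al., 2021b). Diakonikolas et al. (2021a) find a few influential directions and search their span. In these results the exponent of $d$ grows as the target error shrinks. For models with finitely many indices, Diakonikolas et al. (2025) grow a subspace iteratively, and Damian et al. (2024, 2025) obtain sharp exponents $k/2$. In our problem, neither the humans nor the judge need follow an index model.

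We ask: *How many human labels does an efficient learner need in order to remove the bias of an AI judge, when human preferences are unrestricted?* Our answers are as follows.

- **An algorithm with no computational gap.** For Gaussian features and $\nu/\beta<\lambda_k$, Spectral DIPO runs in polynomial time. Its regret is $O_p(d/n+\sqrt{\log n/n})$ once $n\ge d^{k/2+\eta}$, for any $\eta>0$.
- **A matching lower bound.** For $\nu/\beta>\lambda_k$, statistical-query learners with $n\le d^{(k+1)/2-\eta}$ have constant regret. This holds even if they know the judge, collect human labels adaptively on-policy, and output any policy.
- **The size of the exponent.** The thresholds satisfy $\lambda_k\sim k/2$, so the exponent is asymptotic to $\nu/\beta$. It equals one when $\nu\le\beta/2$.
- **General features.** An accurate judge gives a small exponent without any assumption on the feature distribution.

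One idea drives both algorithms. Replacing a policy's likelihood ratio by a polynomial causes an error proportional to the judge's bias. If the degree is large enough relative to $\nu/\beta$, the KL penalty absorbs this error entirely. The degree then need not grow with the accuracy.

Section 2 sets up the problem, Section 3 describes the methods, and Section 4 states the guarantees. Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Preference Data

A comparison consists of a prompt $X\sim\mathbb P_X$ and independent responses $Y^{(1)},Y^{(2)}\sim\pi_{\rm ref}(\cdot\mid X)$. The binary human and AI labels $Z$ and $\hat Z$ have conditional means $g(Y^{(1)},Y^{(2)}\mid X)$ and $\tilde g(Y^{(1)},Y^{(2)}\mid X)$. Both are arbitrary measurable functions with values in $[0,1]$.

The sample $\mathcal D_{\rm Hum}$ contains $n$ independent comparisons with both labels. The independent sample $\mathcal D_{\rm AI}$ contains $N$ comparisons with the AI label only. Data from an external generator with a known, bounded density ratio reduce to this case by rejection sampling.

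Define the human and AI scores
$$
s(x,y)=\mathbb E_{Y'\sim\pi_{\rm ref}}\,g(y,Y'\mid x),\qquad 
\tilde s(x,y)=\mathbb E_{Y'\sim\pi_{\rm ref}}\,\tilde g(y,Y'\mid x).
$$

### 2.2 Preference-Based Alignment

The IPO objective is
$$
J(\pi)=\mathbb E_{X,\,Y\sim\pi}\,s(X,Y)-\beta\,\mathbb E_X D_{\rm KL}\{\pi(\cdot\mid X)\,\|\,\pi_{\rm ref}(\cdot\mid X)\}.
$$
As in Examples 3 and 4 of Xia et al. (2026), a frozen representation $\varphi(x,y)\in\mathbb R^d$ defines the policies
$$
\pi_\theta(dy\mid x)\propto\exp\{\theta^\top\varphi(x,y)\}\,\pi_{\rm ref}(dy\mid x),\qquad\theta\in\Theta .
$$
The regret of $\pi$ is $\operatorname{Reg}(\pi)=\sup_{\theta\in\Theta}J(\pi_\theta)-J(\pi)$. The unrestricted maximizer of $J$ need not be log-linear.

### 2.3 Statistical Queries

We use the VSTAT model of Feldman et al. (2017), extended to on-policy sampling. A query specifies $\theta,\theta'$ of norm at most a fixed $R_0$, and a function $q(X,Y^{(1)},Y^{(2)},Z,\hat Z)\in[0,1]$. Let $p$ be the mean of $q$ when $Y^{(1)}\sim\pi_\theta$ and $Y^{(2)}\sim\pi_{\theta'}$. An oracle *of sample size $n$* may return any number within
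$$
\max\big\{1/n,\ \sqrt{p(1-p)/n}\big\}
$$
of $p$. Queries may be adaptive, and computation between queries is unrestricted.

## 3 Efficient Debiasing Methods

### 3.1 Spectral DIPO

Suppose that the features are standard Gaussian under the reference policy (Assumption 2 below). Put $U=\varphi(X,Y^{(1)})$ and $L_\theta(u)=\exp(\theta^\top u-|\theta|^2/2)$. Writing $J(\theta)$ for $J(\pi_\theta)$, we have
$$
J(\theta)=F_1(\theta)+F_2(\theta)-\frac\beta2|\theta|^2,\qquad F_a(\theta)=\mathbb E[W_aL_\theta(U)],
$$
where $W_1=Z-\hat Z$ and $W_2=\hat Z$. This is DIPO's decomposition into a human correction and a direct AI term. Every maximizer has norm at most $R=\sqrt{2/\beta}$, because $J(0)\ge0$ and $F_1+F_2\le1$.

Let $H_j(u)=(j!)^{-1/2}\nabla_\theta^jL_\theta(u)|_{\theta=0}$ be the normalized Hermite tensor. Define
$$
T_{a,j}(v)=\frac{\nabla^jF_a(v)}{\sqrt{j!}}=\mathbb E[W_aL_v(U)H_j(U-v)],\tag{1}
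$$
and view it as a $d\times d^{j-1}$ matrix. For a human degree $k_1$ and an AI degree $k_2$, set
$$
M(v)=\sum_{a=1}^2\sum_{j=1}^{k_a}T_{a,j}(v)T_{a,j}(v)^\top .
$$
To estimate $M(v)$, replace the two factors of each product by sample averages of (1) from two independent batches, and symmetrize. This gives $\hat M(v)$, a decoupled version of the statistic of Damian et al. (2025). The terms with $a=1$ use human data, and those with $a=2$ use AI data.

The algorithm first finds a subspace $V$ of bounded dimension. It then searches over $V$ and solves a concave problem in the remaining directions.

**Algorithm 1 (Spectral DIPO).**

*Input:* both samples, degrees $k_1,k_2$, and the constants $\delta,\delta',m_0$ of Appendix A.1.

1. Split $\mathcal D_{\rm Hum}$ into thirds. Split its first third, and also $\mathcal D_{\rm AI}$, into $2m_0$ equal batches. Set $V=\{0\}$.
2. Repeat at most $m_0$ times. Using fresh batches, compute $\hat M(v)$ on a $\delta'$-net of $V_R=\{v\in V:|v|\le R\}$. If some net point $v$ and unit vector $w\perp V$ satisfy $w^\top\hat M(v)w>\delta^2/2$, add $w$ to $V$. Otherwise leave the loop.
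3. For each $v$ in a $1/n$-net of $V_R$, run projected stochastic gradient ascent on $\xi\mapsto J(v+\xi)$ over $\Xi=\{\xi\perp V:|\xi|\le\beta/10\}$. Use the second third of $\mathcal D_{\rm Hum}$ and the gradient estimate $ZL_\theta(U)(U-\theta)-\beta\theta$ at $\theta=v+\xi$.
4. Estimate $J$ at each resulting candidate by median of means on the last third. Return the best candidate $\hat\theta$.

### 3.2 Polynomial Debiasing for General Features

Now let the response set $\mathcal Y$ be finite, and suppose that $\pi_{\rm ref}$, $\varphi$ and $\tilde g$ can be evaluated. A correction $b(x,y)\in[-\nu,\nu]$ defines the policy
$$
\pi^b\propto\pi_{\rm ref}\exp\{(\tilde s+b)/\beta\}.
$$
Put $A=\beta/(52\nu)$. For odd $k$, let $p(z)=A\sin\{k\arcsin(z/(kA))\}$, a rescaled Chebyshev polynomial of degree $k$. With $\ell=\log(\pi_\theta/\pi^b)$, define
$$
Q_\theta^b(x,y)=\frac{\pi^b(y\mid x)}{\pi_{\rm ref}(y\mid x)}\,\mathbb E_{Y'\sim\pi^b}\,p\{\ell(x,y)-\ell(x,Y')\}.
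$$
The normalizing constants cancel in the difference, which is therefore affine in $\theta$. Hence $Q_\theta^b=\mathbf m(\theta)^\top\Psi^b$ for computable features $\Psi^b$. The vector $\mathbf m(\theta)$ lists the $D=\binom{d+k}{k}$ monomials of degree at most $k$, scaled so that $|\mathbf m(\theta)|\le1$ on $\Theta$.

**Algorithm 2 (Polynomial debiasing).** Set $b_1=0$. For $i=1,\dots,n$:

1. Let $\hat q_i(x,y)$ be the current prediction of the Vovk–Azoury–Warmuth linear forecaster at the feature vector $\Psi^{b_i}(x,y)$.
2. Give the forecaster the features $\Psi^{b_i}$ and the response $Z_i-\tilde s-b_i$, both evaluated at $(X_i,Y_i^{(1)})$.
3. Let $b_{i+1}$ be $b_i+\hat q_i$, clipped to $[-\nu,\nu]$.

Return $\hat\pi=\pi^{b_I}$, with $I$ uniform on $\{1,\dots,n\}$.

The update follows the multicalibration template (Hébert-Johnson et al., 2018; Gopalan et al., 2023). What is new is the choice of the test functions $Q_\theta^b$.

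## 4 Theoretical Properties

### 4.1 Theoretical Results for Gaussian Features

**Assumption 1 (Judge bias).** There is a constant $c_*$ such that $|s(x,y)-\tilde s(x,y)-c_*|\le\nu$ for all $x,y$.

**Assumption 2 (Gaussian features).** For every $x$, $\varphi(x,Y)\sim N(0,I_d)$ under $\pi_{\rm ref}(\cdot\mid x)$, and $\Theta=\mathbb R^d$.

Assumption 1 follows, with $c_*=0$, from the disagreement bound $\mathbb P(Z\ne\hat Z\mid X,Y^{(1)},Y^{(2)})\le\nu$ used by Xia et al. (2026). It is weaker, since it allows both labels to be very noisy. Under Assumption 2, preferences may still depend on the prompt and on parts of the response that $\varphi$ does not record.

Let $G\sim N(0,1)$, and let $h_j$ be the orthonormal Hermite polynomials. For $k\ge0$, define
$$
\mathcal E_k(t)=\min_{p\in\operatorname{span}(h_1,\dots,h_k)}\mathbb E\big|e^{tG-t^2/2}-1-p(G)\big|,
\qquad
\lambda_k=\inf_{t>0}\frac{t^2/2}{\mathcal E_k(t)}.\tag{2}
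$$
The numerator is the KL cost of a shift by $t$. The denominator measures the part of that shift which the first $k$ moments cannot capture. The sequence $\lambda_k$ is nondecreasing, and $\lambda_0=0$.

In Theorems 1 and 2, $d\to\infty$ with $\beta$ and $\nu$ fixed.

**Theorem 1 (Regret of Spectral DIPO).** *Suppose Assumptions 1 and 2 hold, $k\ge2$, and $\nu/\beta<\lambda_k$. Choose $K\ge2$ such that*
$$
\mu:=\beta-\frac{\nu}{\lambda_k}-\frac1{2\lambda_K}>0 .
$$
*Fix $\eta>0$, and let $n\ge d^{k/2+\eta}$ and $N\ge d^{K/2+\eta}$. Then Algorithm 1 with $(k_1,k_2)=(k,K)$ runs in time polynomial in $(n,N,d)$. Uniformly over all such instances,*
$$
\operatorname{Reg}(\pi_{\hat\theta})=O_p\bigg(\frac dn+\sqrt{\frac{\log n}{n}}\bigg).
$$

A suitable $K$ exists by Theorem 3. The output is log-linear and is compared with the global maximum of a nonconcave objective. The bound contains no term for optimization error, misspecification or judge bias.

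**Theorem 2 (Lower bounds).** *Let $0<\nu\le1/4$, $k\ge0$ and $\nu/\beta>\lambda_k$. Fix $\eta,R_0>0$. There are $c_0,c>0$ such that each statement below holds for an instance drawn uniformly from a finite family. All instances satisfy Assumptions 1 and 2 and share one known judge.*

*(i) Let $n\le d^{(k+1)/2-\eta}$. There is an oracle of sample size $n$ against which every algorithm making at most $\exp(d^c)$ queries has regret at least $c_0$ with probability $1-o(1)$. The output may be any policy.*

*(ii) Let $n\le d^{(k+1)/2-\eta}$. Let $\mathbb P_1$ be the law of $\mathcal D_{\rm Hum}$, averaged over the family. There is an instance with the same judge and $g=\tilde g$, whose data law is $\mathbb P_0$, such that*
$$
|\mathbb E_1S-\mathbb E_0S|\le o(1)\sqrt{\operatorname{Var}_0S}.
$$
*This holds uniformly over all sums $S$ of square-integrable functions of at most $d^c$ observations each.*

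*(iii) If $n\le cd$, every algorithm using $\mathcal D_{\rm Hum}$, efficient or not, has regret at least $c_0$ with probability $1-o(1)$.*

Part (ii) is a samplewise low-degree bound in the sense of Brennan et al. (2021). It says that such statistics cannot even detect that the judge is biased.

The hard instances have transitive human preferences and disagreement probability $2\nu$. Under the original assumption of Xia et al., the thresholds are therefore determined within a factor of two.

**Theorem 3 (Size of the thresholds).** *We have $\lambda_1>1/2$, and $\lambda_k=(1+o(1))\,k/2$ as $k\to\infty$.*

**Corollary 1 (The human-label exponent).** *Let $0<\nu\le1/4$, and suppose $\nu/\beta$ is not one of the thresholds. Put $k^*=\min\{k\ge2:\lambda_k>\nu/\beta\}$. For every $\eta>0$, $d^{k^*/2+\eta}$ human labels and polynomially many AI labels give vanishing regret in polynomial time. A sample size of $d^{k^*/2-\eta}$ is insufficient in the sense of Theorem 2. Moreover,*
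$$
\frac{k^*}2=1\quad\text{if }\nu\le\frac\beta2,\qquad\qquad\frac{k^*}2=(1+o(1))\,\frac\nu\beta\quad\text{as }\frac\nu\beta\to\infty .
$$

The corollary follows from Theorem 1 with $k=k^*$, Theorem 2 with $k=k^*-1$, and Theorem 3. When $k^*=2$, use part (iii) of Theorem 2 with $k=0$ instead.

Three comparisons explain what the judge contributes.

- **Unlimited computation.** Median of means over a net gives regret $\varepsilon$ from $O(d\varepsilon^{-2}\log(1/\varepsilon))$ human labels, without any judge. The obstruction in Theorem 2(i) is therefore computational.
- **No judge.** The judge in Theorem 2 is a fair coin. Taking $\nu=1/4$ shows that the exponent without a judge is at least $(1-o(1))/(4\beta)$ as $\beta\to0$. A judge with $\nu\le\beta/2$ lowers it to one.
- **Few AI labels.** Give those same instances a perfect judge, available only through the oracle. The same lower bound then applies to the combined sample size $n+N$. The large sample is needed, but almost all of it can come from a biased source.

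### 4.2 Theoretical Results for General Features

**Theorem 4 (Distribution-free regret).** *In the setting of Section 3.2, suppose $|s-\tilde s|\le\nu$, where $0<\nu\le\min\{1,\beta/52\}$. Suppose also that $\beta|\theta^\top\varphi|\le B$ and $|\theta|,|\varphi|\le\Lambda$ for all $\theta\in\Theta$, where $\Lambda\ge2$. Let $k$ be the smallest odd integer with*
$$
k\ge52(2B+3)\,\nu/\beta^2 .
$$
*Then Algorithm 2 satisfies*
$$
\mathbb E\operatorname{Reg}(\hat\pi)\le C\sqrt{\frac{d^k\log(nd\Lambda)}{n}},
$$
*where $C$ depends only on $(B,\beta)$. Training, and evaluating $\hat\pi$ at a prompt, take time polynomial in $(n,d^k,|\mathcal Y|)$.*

The bound $B$ corresponds to the bounded-reward condition of Xia et al. (2026), but realizability is not required. If $\nu\le\beta^2/\{52(2B+3)\}$, then $k=1$. Linear regression on $\tilde O(d/\varepsilon^2)$ human labels then competes with the best log-linear policy, for every feature distribution. The output is generally not log-linear and uses the judge. We do not claim that this exponent is optimal.

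## 5 Conclusion

For Gaussian features, the computational gap in model-free debiasing has a sharp threshold in the number of human labels. The exponent is set by the ratio of judge bias to KL weight. A biased judge can thus save a polynomial factor in the dimension, far more than variance reduction suggests.

The results have limits. The computational lower bounds concern statistical queries and low-degree statistics, rather than all polynomial-time algorithms. They do not cover human labels on freely synthesized responses, a form of access known to be stronger in agnostic learning (Diakonikolas et al., 2024). The bias bound is uniform over responses. Finally, our constants and the degree of the running time grow rapidly with $1/\beta$. The algorithms establish what is possible in polynomial time and have not been tested empirically.

## Appendix A. Theoretical Proofs

Constants may depend on the fixed parameters of the theorem being proved, but never on $d$, $n$, $N$ or the instance. For matrices, $\|\cdot\|$ is the operator norm. The symbol $G$ denotes a standard Gaussian of the appropriate dimension.

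### A.1 Proof of Theorem 1

Let $f_a(u)=\mathbb E(W_a\mid U=u)$. Then $|f_a|\le1$, and $f_a$ lies within $\nu_a$ of a constant $c_a$, where $\nu_1=\nu$ and $\nu_2=1/2$. A change of measure and Parseval's identity give
$$
F_a(\theta)=\mathbb Ef_a(\theta+G),\qquad T_{a,j}(v)=\mathbb E[f_a(v+G)H_j(G)],\qquad\sum_{j\ge0}\|T_{a,j}(v)\|_F^2\le1.\tag{3}
$$

**Lemma A.1 (Localization).** *There is a constant $\delta>0$ with the following property. Suppose a subspace $V$ satisfies*
$$
w^\top M(v)w\le\delta^2\quad\text{for all }v\in V_R\text{ and all unit }w\perp V.\tag{4}
$$
*Then every maximizer of $J$ lies in $V_R+\Xi$. Moreover, $J(v+\cdot)$ is $\beta/2$-strongly concave on $\Xi$ for every $v\in V_R$.*

*Proof.* Fix $v\in V_R$, a unit vector $w\perp V$, and $t>0$. Let $p=\sum_{j=1}^{k_a}\alpha_jh_j$ attain $\mathcal E_{k_a}(t)$. Pinsker's inequality gives $\mathbb E|L_t(G)-1|\le t$, so $\mathbb E|p(G)|\le2t$. Norms on a finite-dimensional space are equivalent, so $|\alpha|\le Ct$.

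Both $L_t-1$ and $p$ have mean zero, and $h_j(w^\top G)=\langle H_j(G),w^{\otimes j}\rangle$. Therefore
$$
\begin{aligned}
F_a(v+tw)-F_a(v)&=\mathbb E\big[\{f_a(v+G)-c_a\}\{L_t(w^\top G)-1\}\big]\\
&\le\nu_a\mathcal E_{k_a}(t)+\sum_{j=1}^{k_a}\alpha_j\langle T_{a,j}(v),w^{\otimes j}\rangle\\
&\le\frac{\nu_at^2}{2\lambda_{k_a}}+Ct\delta .
\end{aligned}
$$
The last step uses (2), (4) and $|\langle T_{a,j},w^{\otimes j}\rangle|\le|T_{a,j}^\top w|$. Since $w\perp v$, the penalty increases by exactly $\beta t^2/2$. Summing over $a$ gives
$$
J(v+tw)-J(v)\le-\mu t^2/2+C_0t\delta .
$$
Choose $\delta=\min\{\beta/8,\ \mu\beta/(20C_0)\}$. Any maximizer can be written as $v+tw$ with $v\in V_R$ and $t\ge0$. For it the left side is nonnegative, so $t\le2C_0\delta/\mu\le\beta/10$.

For concavity, let $F=F_1+F_2$. As $k_1,k_2\ge2$, condition (4) gives $w^\top\nabla^2F(v)w\le2\delta$. Applying (3) to $f_1+f_2\in[0,1]$ gives $\|\nabla^3F\|_F\le\sqrt6$ everywhere. Hence, for $\xi\in\Xi$,
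$$
w^\top\nabla^2J(v+\xi)w\le2\delta+\sqrt6\,\beta/10-\beta\le-\beta/2.\qquad\blacksquare
$$

**Lemma A.2 (Few directions matter).** *There is a matrix $M_\infty\succeq0$ of trace at most $2$ such that $M(v)\preceq C_1M_\infty$ whenever $|v|\le R$. Also, $\|M(v)-M(v')\|\le C_2|v-v'|$.*

*Proof.* Let $M_\infty=\sum_a\sum_{i\ge1}T_{a,i}(0)T_{a,i}(0)^\top$. Its trace is at most $2$ by (3). The Hermite expansion of $L_\theta$ gives the everywhere convergent series $F_a(\theta)=\sum_i\langle T_{a,i}(0),\theta^{\otimes i}\rangle/\sqrt{i!}$. Differentiating $j$ times,
$$
T_{a,j}(v)=\sum_{m\ge0}\bigg\{\binom{j+m}{m}\frac1{m!}\bigg\}^{1/2}T_{a,j+m}(0)[v^{\otimes m}],
$$
where the brackets denote contraction. Cauchy–Schwarz and $\binom{j+m}m\le2^{j+m}$ give, for every $w$,
$$
|T_{a,j}(v)^\top w|^2\le2^je^{2R^2}\sum_{i\ge1}|T_{a,i}(0)^\top w|^2 .
$$
Summing over $a$ and $j\le k_a$ proves the first claim. The second follows from $\nabla T_{a,j}=\sqrt{j+1}\,T_{a,j+1}$ and (3). $\blacksquare$

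**Lemma A.3 (Estimation).** *Under the sample-size conditions of Theorem 1, $\mathbb E\|\hat M(v)-M(v)\|\to0$, uniformly over $|v|\le R$ and over instances.*

*Proof.* Fix $a$ and $j\le k_a$. Write $T=T_{a,j}(v)$ and $\Phi=W_aL_v(U)H_j(U-v)$, both $d\times d^{j-1}$ matrices. For every $q\ge2$ and every matrix $B$ of that shape,
$$
\mathbb E|\langle\Phi,B\rangle|^q\le\mathbb E\big[L_v(v+G)^{q-1}|\langle H_j(G),B\rangle|^q\big]\le C_q^q\|B\|_F^q.\tag{5}
$$
The second inequality is Cauchy–Schwarz followed by Gaussian hypercontractivity.

Let $A$ be a deterministic matrix with $d^{j-1}$ rows and at most $d^j$ columns, and put $S=(\Phi-T)A$. Applying (5) column by column, row by row, and entry by entry gives, respectively,
$$
\|\mathbb ESS^\top\|\le C\|A\|_F^2,\qquad\|\mathbb ES^\top S\|\le Cd\|A\|^2,\qquad(\mathbb E\|S\|_F^q)^{1/q}\le2C_q\sqrt d\,\|A\|_F .
$$

We use Theorem I of Tropp (2016). For independent centered $d_1\times d_2$ matrices $S_i$, it states that
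$$
\Big(\mathbb E\Big\|\sum_iS_i\Big\|^2\Big)^{1/2}\le\sqrt{\Gamma\sigma^2}+\Gamma\Big(\mathbb E\max_i\|S_i\|^2\Big)^{1/2}.
$$
Here $\sigma^2=\max\{\|\sum_i\mathbb ES_iS_i^\top\|,\|\sum_i\mathbb ES_i^\top S_i\|\}$ and $\Gamma=4+8\lceil\log(d_1+d_2)\rceil$.

Let $\bar\Phi$ and $\bar\Phi'$ be the two batch averages. For large $d$, the batch size satisfies $m\ge d^{k_a/2+\eta/2}\ge d$. The maximum term is at most $2m^{1/q}C_q\sqrt d\,\|A\|_F$ for every $q$. Hence
$$
\big(\mathbb E\|(\bar\Phi-T)A\|^2\big)^{1/2}\le m^{o(1)}\,\frac{\|A\|_F+\sqrt d\,\|A\|}{\sqrt m}.\tag{6}
$$
Taking $A=I$ gives $\mathbb E\|\bar\Phi'\|\le1+m^{o(1)}\sqrt{(d^{j-1}+d)/m}$. Now write
$$
\bar\Phi\bar\Phi'^\top-TT^\top=(\bar\Phi-T)\bar\Phi'^\top+T(\bar\Phi'-T)^\top .
$$
Apply (6) to the first term conditionally on $\bar\Phi'$, with $A=\bar\Phi'^\top$. Apply it to the transpose of the second term with $A=T^\top$. Both matrices have rank at most $d$, so $\|A\|_F\le\sqrt d\,\|A\|$. Thus
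$$
\mathbb E\|\bar\Phi\bar\Phi'^\top-TT^\top\|\le m^{o(1)}\bigg(\sqrt{\frac dm}+\frac{d^{j/2}}m\bigg)\to0.\qquad\blacksquare
$$

*Proof of Theorem 1.* Take $\delta$ from Lemma A.1, $\delta'=\delta^2/(4C_2)$, and $m_0=\lceil8C_1/\delta^2\rceil+1$.

**The subspace.** Step 2 uses a bounded number of net points, each chosen before its batches are read. By Lemma A.3 and Markov's inequality, all its estimates have error at most $\delta^2/4$ with probability $1-o(1)$. Work on this event.

Every added vector has $w^\top M(v)w>\delta^2/4$, and hence $w^\top M_\infty w>\delta^2/(4C_1)$. These vectors are orthonormal, so fewer than $8C_1/\delta^2$ are added. The loop therefore ends through its stopping rule. At that point (4) holds, because the threshold, the estimation error and the net error sum to $\delta^2$.

**The concave problems.** By Lemma A.1, a maximizer has the form $\theta^*=v^*+\xi^*$ with $v^*\in V_R$ and $\xi^*\in\Xi$. Let $v$ be a net point of Step 3 within $1/n$ of $v^*$. Since $|\nabla J(\theta)|\le1+\beta|\theta|$,
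$$
\max_{\xi\in\Xi}J(v+\xi)\ge J(\theta^*)-C/n .
$$
The gradient estimate is unbiased, and its second moment is at most $Cd$ by (5).

For an $\alpha$-strongly concave objective, use steps $2/\{\alpha(i+1)\}$ and average the iterates with weights proportional to $i$. After $m$ steps with gradient second moment at most $\sigma^2$, the expected error is at most $2\sigma^2/\{\alpha(m+1)\}$ (Lacoste-Julien et al., 2012). With $\alpha=\beta/2$, the candidate produced from $v$ has regret $O_p(d/n)$.

**Selection.** There are at most $(Cn)^{m_0}$ candidates, and $ZL_\theta(U)$ has bounded variance at each. Median of means has error $C\sqrt{\log(1/\epsilon)/n}$ with probability at least $1-\epsilon$ (Lugosi and Mendelson, 2019). By a union bound, selection adds $O_p(\sqrt{\log n/n})$ to the regret. All tensors and nets have polynomial size, so the running time is polynomial. $\blacksquare$

### A.2 Proof of Theorem 2

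We use a hidden direction, as in Diakonikolas et al. (2017), and the following standard count.

**Lemma A.4.** *Let $f_1,\dots,f_m$ and $h\ne0$ lie in a Hilbert space, and let $\gamma>0$. Suppose $\|f_i\|^2\le A$, $|\langle f_i,f_j\rangle|\le\gamma$ for $i\ne j$, and $|\langle h,f_i\rangle|\ge\sqrt{2\gamma}\,\|h\|$ for all $i$. Then $m\le A/\gamma$.*

*Proof.* With suitable signs, $2\gamma m^2\le\|\sum_i\pm f_i\|^2\le mA+m^2\gamma$. $\blacksquare$

**Step 1: The instances.** Since $\nu/\beta>\lambda_k$, there is $t>0$ with
$$
2c_0:=\nu\mathcal E_k(t)-\beta t^2/2>0 .
$$
The Hahn–Banach theorem in Gaussian $L^1$ gives $\psi:\mathbb R\to[-1,1]$ with
$$
\mathbb E[\psi(G)h_j(G)]=0\quad(1\le j\le k),\qquad\mathbb E[\psi(G)\{L_t(G)-1\}]=\mathcal E_k(t).
$$
For a unit vector $w$, put $\psi_w(u)=\psi(w^\top u)-\mathbb E\psi(G)$.

Use a single prompt, and identify each response with its feature vector. Given responses $U,U'$, draw a bit $Z^\circ$ with mean
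$$
\tfrac12+\tfrac14\{\psi_w(U)-\psi_w(U')\}\in[0,1].
$$
Let $\hat Z$ be an independent fair coin. Independently, set $Z=Z^\circ$ with probability $4\nu$, and $Z=\hat Z$ otherwise.

Then $\tilde s=1/2$ and $s=1/2+\nu\psi_w$. Assumption 1 holds, and the disagreement probability is $2\nu$. Writing $J_w$ for the objective, we have $J_w(\pi_{tw})=1/2+2c_0$. In the null instance $\mathbb P_0$, $Z^\circ$ is a fair coin.

For $\rho\in(0,1)$, there is a set $\mathcal W$ of $\lfloor e^{d\rho^2/4}\rfloor$ unit vectors whose pairwise inner products are at most $\rho$ in absolute value. This follows from Hoeffding's inequality and a union bound for random sign vectors. We draw $w$ uniformly from $\mathcal W$. The Hermite expansion gives
$$
\mathbb E\psi_w(G)^2\le1,\qquad|\mathbb E\psi_w(G)\psi_{w'}(G)|\le\rho^{k+1}\quad(w\ne w').\tag{7}
$$

**Step 2: One policy serves few instances.** Fix any policy $\pi$, and let $\mathcal S$ be the set of $w\in\mathcal W$ for which its regret is below $c_0$. If $\mathcal S$ is nonempty, put $f=|\mathcal S|^{-1}\sum_{w\in\mathcal S}\psi_w$. Then $|f|\le2$ and $\mathbb Ef(G)=0$. The Gibbs variational inequality and (7) give
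$$
c_0\le\nu\,\mathbb E_\pi f-\beta D_{\rm KL}(\pi\|\pi_{\rm ref})\le\beta\log\mathbb Ee^{\nu f(G)/\beta}\le C\,\mathbb Ef(G)^2\le C\big(|\mathcal S|^{-1}+\rho^{k+1}\big).
$$
Thus $|\mathcal S|\le C_3$ whenever $\rho$ is below a small constant.

**Step 3: Part (iii).** Take $\rho$ to be such a constant. Condition on the responses and on all randomness other than the bits $Z_i^\circ$. These variables are independent of $w$. The algorithm then has at most $2^n$ possible outputs. Its success probability is at most $2^nC_3/|\mathcal W|$, which tends to zero when $n\le cd$ and $c$ is small.

For the remaining parts, decrease $c$ so that $c\le\min\{1/4,\ \eta/(2k+2)\}$, and take $\rho=d^{-1/2+c}$. Then $n\rho^{k+1}\to0$ and $|\mathcal W|=\lfloor\exp(d^{2c}/4)\rfloor$.

**Step 4: Correlations under on-policy sampling.** Let $\alpha_j(x)$ be the $j$th Hermite coefficient of $\psi(x+\cdot)-\mathbb E\psi(G)$. These coefficients satisfy
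$$
\sum_j\alpha_j(x)^2\le4,\qquad\alpha_j'=\sqrt{j+1}\,\alpha_{j+1},\qquad\alpha_j(0)=0\quad(0\le j\le k).
$$
Taylor's theorem gives $|\alpha_j(x)|\le C|x|^{k+1-j}$ for $j\le k$.

Fix $\theta$ with $|\theta|\le R_0$. By Lemma A.4, all but at most $1/\rho$ directions satisfy $|w^\top\theta|\le R_0\sqrt{2\rho}$. For two distinct such directions and $U\sim N(\theta,I_d)$,
$$
|\mathbb E\psi_w(U)\psi_{w'}(U)|=\Big|\sum_{j\ge0}\alpha_j(w^\top\theta)\,\alpha_j(w'^\top\theta)\,(w^\top w')^j\Big|\le C\rho^{k+1}=:\gamma.\tag{8}
$$

**Step 5: Part (i).** Averaging over the auxiliary coins turns any query into a query $q(U,U',Z^\circ)\in[0,1]$ with the same mean. Let $p_w$ and $p_0$ be its means under $w$ and under the null. Put $\Delta=|p_w-p_0|$ and $h=q(\cdot,\cdot,1)-q(\cdot,\cdot,0)$. Then
$$
\Delta=\tfrac14\big|\mathbb E[h\{\psi_w(U)-\psi_w(U')\}]\big|,\qquad\tfrac14\mathbb Eh^2\le\operatorname{Var}_0q\le p_0(1-p_0).
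$$
Suppose $p_0$ is not a valid answer under $w$. Then $\Delta>1/n$ and $n\Delta^2>p_w(1-p_w)$, so
$$
p_0(1-p_0)\le p_w(1-p_w)+\Delta\le2n\Delta^2 .
$$
Hence $h\neq0$, and one of $|\mathbb E[h\psi_w(U)]|$ and $|\mathbb E[h\psi_w(U')]|$ is at least $2\Delta\ge\|h\|_2/\sqrt{2n}$. For large $d$ this exceeds $\sqrt{2\gamma}\,\|h\|_2$. By (8) and Lemma A.4, it can happen for at most $2(1/\rho+4/\gamma)=d^{O(1)}$ directions.

Let the oracle answer $p_0$ whenever that is valid. Fix the algorithm's random seed and consider its run on the null answers. For all but $d^{O(1)}\exp(d^c)$ directions, the actual run is identical to this run. By Step 2, its output has regret below $c_0$ for at most $C_3$ directions. Both counts are $o(|\mathcal W|)$.

**Step 6: Part (ii).** Include $Z^\circ$ and the auxiliary coins in each observation, which only enlarges the class of statistics. The likelihood ratio of one observation is $1+\ell_w$, where
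$$
\ell_w=\tfrac12(2Z^\circ-1)\{\psi_w(U)-\psi_w(U')\}.
$$
By (7), $|\mathbb E_0\ell_w\ell_{w'}|$ is at most $\rho^{k+1}$ for $w\ne w'$, and at most $1$ for $w=w'$. Project $d\mathbb P_1/d\mathbb P_0-1$ onto the sums of functions of at most $d^c$ observations. By the Hoeffding decomposition, the projection has squared norm
$$
\sum_{1\le i\le d^c}\binom ni\,\mathbb E_{w,w'}(\mathbb E_0\ell_w\ell_{w'})^i\le\sum_{1\le i\le d^c}\bigg\{(n\rho^{k+1})^i+\frac{n^i}{|\mathcal W|}\bigg\}\to0 .
$$
Cauchy–Schwarz completes the proof. $\blacksquare$

### A.3 Proof of Theorem 3

For $t\le1$, the choice $p=th_1$ gives $\mathcal E_1(t)\le(e^{t^2}-1-t^2)^{1/2}\le\sqrt{e-2}\,t^2$. For $t\ge1$, the choice $p=0$ gives $\mathcal E_1(t)\le2\mathbb P(|G|\le t/2)\le\sqrt{2/\pi}\,t^2$. Both constants are below one, so $\lambda_1>1/2$.

Let $\phi$ be the standard normal density. Then
$$
\mathcal E_k(t)=\min\Big\{\int|\phi(x-t)-q(x)\phi(x)|\,dx:\ \deg q\le k,\ \int q\phi=1\Big\}\le2.
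$$
Let $\chi_j$ be the orthonormal Hermite functions in $L^2(dx)$. The functions $q\phi$ with $\deg q\le k$ form the span of $\chi_0,\dots,\chi_k$. We use the classical facts $|\chi_j|\le1$ and $\int x^2\chi_j^2=j+1/2$. We also use the generating function and Mehler's formula: for $u=t^2/2$ and $0<z<1$,
$$
e^{-(x-t)^2/2}=\pi^{1/4}\sum_j\Big(\frac{e^{-u}u^j}{j!}\Big)^{1/2}\chi_j(x),\qquad
\sum_jz^j\chi_j(x)^2=\frac{e^{-x^2(1-z)/(1+z)}}{\sqrt{\pi(1-z^2)}}.
$$
Fix $\epsilon\in(0,1)$.

**Lower bound on $\lambda_k$.** Cauchy–Schwarz with weight $1+x^2$ gives $\int|\chi_j|\le\sqrt{\pi(j+3/2)}$. Truncate the generating function at $j=k$. Adding a multiple of $\phi$ restores unit mass and at most doubles the error. Hence, for $k\ge2$,
$$
\mathcal E_k(t)\le C\sum_{j>k}\Big(\frac{j\,e^{-u}u^j}{j!}\Big)^{1/2}\le Cu\sum_{i\ge k-1}\Big(\frac{e^{-u}u^i}{i!}\Big)^{1/2}.
$$
If $u\le(1-\epsilon)(k-1)$, then $i!\ge(i/e)^i$ gives $e^{-u}u^i/i!\le\{(1-\epsilon)e^\epsilon\}^i$ for every $i\ge k-1$. The ratio $u/\mathcal E_k(t)$ is then exponentially large in $k$, uniformly in $u$. For larger $u$, the ratio is at least $(1-\epsilon)(k-1)/2$. Thus $\liminf\lambda_k/k\ge(1-\epsilon)/2$.

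**Upper bound on $\lambda_k$.** We prove a simple restricted-range inequality of the type due to Mhaskar and Saff (1984). Put $x_0=(1+\epsilon)\sqrt{2k}$ and $t=(1+2\epsilon)\sqrt{2k}$, and let $q$ attain $\mathcal E_k(t)$.

Since $\int|q\phi|\le3$, each coefficient of $q\phi$ in the basis $\chi_j$ is at most $3$ in absolute value. Therefore
$$
|q(x)\phi(x)|^2\le9(k+1)\sum_{j\le k}\chi_j(x)^2\le C_z(k+1)\,z^{-k}e^{-x^2(1-z)/(1+z)} .
$$
Choose $z$ so close to $1$ that $2(1+\epsilon)^2(1-z)/(1+z)>\log(1/z)$. Then $\int_{x_0}^\infty|q\phi|\to0$. The function $\phi(\cdot-t)-q\phi$ has integral zero, so
$$
\mathcal E_k(t)\ge2\int_{x_0}^\infty\{\phi(x-t)-q(x)\phi(x)\}\,dx\to2 .
$$
Hence $\limsup\lambda_k/k\le(1+2\epsilon)^2/2$. Letting $\epsilon\to0$ finishes the proof. $\blacksquare$

### A.4 Proof of Theorem 4

Note that $A\ge1$. Let $\kappa(x)=xe^x-e^x+1$.

**Lemma A.5.** *If $|x-y|\le kA$, then $|e^x-e^y-p(x-y)|\le13A\{\kappa(x)+\kappa(y)\}$.*

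*Proof.* Write $z=x-y=kA\sin\alpha$. Then
$$
p(z)=A\sin k\alpha=A\sin\alpha\sum_{|m|\le(k-1)/2}\cos2m\alpha .
$$
Since $1-\cos2m\alpha\le2m^2\sin^2\alpha$, we obtain
$$
|p(z)|\le\min\{A,|z|\},\qquad|p(z)-z|\le|z|^3/(6A^2).
$$
Elementary calculus gives $\kappa(x)\ge\min\{x^2,1\}/4$ and $|e^x-1|\le1+\kappa(x)$. Put $\Sigma=\kappa(x)+\kappa(y)$.

If $|x|,|y|\le1$, the error is at most $x^2+y^2+|z|^3/6\le\frac53(x^2+y^2)\le7\Sigma$. Otherwise $\Sigma\ge1/4$, and the error is at most $2+A+\Sigma\le13A\Sigma$. $\blacksquare$

**Step 1: The penalty absorbs the approximation error.** Fix $\theta\in\Theta$ and a correction $b$. Put $r=s-\tilde s-b$, so that $|r|\le2\nu$, and let $\ell=\log(\pi_\theta/\pi^b)$. Let $Y,Y'$ be independent draws from $\pi^b(\cdot\mid X)$, and suppress $X$ in the notation.

The Gibbs form of $\pi^b$ gives
$$
J(\pi_\theta)-J(\pi^b)=\mathbb E\big[r(Y)\{e^{\ell(Y)}-e^{\ell(Y')}\}\big]-\beta\,\mathbb E\kappa\{\ell(Y)\},
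$$
because $\mathbb E\kappa\{\ell(Y)\}=\mathbb E_XD_{\rm KL}(\pi_\theta\|\pi^b)$. Also,
$$
|\ell(Y)-\ell(Y')|\le(2B+3)/\beta\le kA .
$$
By Lemma A.5, replacing $e^{\ell(Y)}-e^{\ell(Y')}$ with $p\{\ell(Y)-\ell(Y')\}$ costs at most $52A\nu\,\mathbb E\kappa\{\ell(Y)\}$. This equals the penalty term. Therefore
$$
J(\pi_\theta)-J(\pi^b)\le\langle r,Q_\theta^b\rangle.\tag{9}
$$
Here and below, inner products and norms are in $L^2(\mathbb P_X\times\pi_{\rm ref})$.

**Step 2: Online regression.** Since $\pi^b/\pi_{\rm ref}\le e^{3/\beta}$ and $|p(z)|\le|z|$, we have $|Q_\theta^b|\le C$. The degree and coefficients of $p$ are bounded in terms of $(B,\beta)$, so $|\Psi^b|\le(d\Lambda)^C$.

The responses given to the forecaster are bounded by $2$. For any sequence of features, its cumulative squared loss exceeds that of any coefficient vector $\mathbf a$ by at most
$$
|\mathbf a|^2+4D\log\big(1+n\max|\Psi|^2/D\big)
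$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 11.8). Apply this with $\mathbf a=\tau\,\mathbf m(\theta)$, where $0<\tau\le1$.

Let $r_i=s-\tilde s-b_i$. Given the past and $(X_i,Y_i^{(1)})$, the $i$th response has mean $r_i(X_i,Y_i^{(1)})$. Taking expectations gives
$$
\sum_{i=1}^n\mathbb E\|r_i-\hat q_i\|^2\le\sum_{i=1}^n\mathbb E\|r_i-\tau Q_\theta^{b_i}\|^2+CD\log(nd\Lambda).
$$
Since $|s-\tilde s|\le\nu$, clipping gives $\|r_{i+1}\|\le\|r_i-\hat q_i\|$. Expanding the square and telescoping,
$$
2\tau\sum_{i=1}^n\mathbb E\langle r_i,Q_\theta^{b_i}\rangle\le\|r_1\|^2+Cn\tau^2+CD\log(nd\Lambda).
$$
Take $\tau^2=D\log(nd\Lambda)/n$. If this exceeds one, the theorem already follows from (9). Otherwise, divide by $2n\tau$ and apply (9) to obtain
$$
J(\pi_\theta)-\mathbb EJ(\hat\pi)\le C\sqrt{\frac{D\log(nd\Lambda)}n}.
$$
The algorithm does not depend on $\theta$, and $D\le(2d)^k$. Taking the supremum over $\theta$ proves the regret bound.

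Finally, $b_i(x,\cdot)$ is computed at any prompt by replaying the stored updates on $\mathcal Y$. Each update takes time polynomial in $(D,|\mathcal Y|)$. $\blacksquare$
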